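# ON THE GLOBAL CONVERGENCE OF DISCRETIZED NEWTON-HSS METHODS WHEN ONLY THE HERMITIAN PART OF THE JACOBIAN IS BOUNDED

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence bound of the Hermitian and skew-Hermitian splitting (HSS) iteration for a positive definite linear system involves only the eigenvalues of the Hermitian part. We determine how much of this property survives for nonlinear systems. Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, let the Hermitian part of its Jacobian lie between $\mu I$ and $LI$ on all of $\mathbb R^n$ in the sense of monotonicity, and put $\kappa=L/\mu$. Nothing is assumed about the skew-Hermitian part, and $F$ need not be differentiable or locally Lipschitz. We prove two global convergence theorems for methods based on a difference Jacobian sampled at random points. First, the damped Newton-HSS method with one inner step and a residual check converges linearly from every initial guess, once the shift exceeds a threshold depending only on $\mu$, $L$ and $n$. Second, an extragradient variant reduces the residual by a factor $\varepsilon$ with an expected number $O(\kappa\ln(n\kappa)\ln(n\kappa/\varepsilon))$ of shifted skew-Hermitian solves. For systems without sparsity, large $n$, $2\le\kappa\le n^{1/20}$ and $\varepsilon=n^{-1/2}$, the resulting count $\kappa\ln^2n$ of sequential evaluations is optimal up to a constant factor, even among randomized methods that evaluate $F$ and $F'$ at superpolynomially many points in parallel. With exact Jacobians, the Newton-HSS method can be arbitrarily slow on the same class.

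*Mathematics subject classification:* 65H10, 65F10, 65Y20.

*Key words:* Systems of nonlinear equations, HSS iteration method, Discretized Newton method, Global convergence, Lower complexity bound.

## 1. Introduction

Consider a system of nonlinear equations

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,\quad n\ge2. \tag{1.1}$$

Complex systems are included by identifying $\mathbb C^n$ with $\mathbb R^{2n}$. We keep the customary names Hermitian and skew-Hermitian for the parts

$$\mathcal H(A)=\tfrac12(A+A^T),\qquad \mathcal S(A)=\tfrac12(A-A^T)$$

of a real matrix $A$. Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm. Our only assumption is the following.

**(A)** *$F$ is continuous, and there are constants $0<\mu\le L$ such that*

$$\mu\|x-y\|^2\le\langle F(x)-F(y),x-y\rangle\le L\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^n .$$

For continuously differentiable $F$, this says exactly that the eigenvalues of $\mathcal H(F'(x))$ lie in $[\mu,L]$. We put $\kappa=L/\mu$. Under (A), the system has a unique solution $x_\star$ [13, Section 6.4], and $\|x-x_\star\|\le\|F(x)\|/\mu$.

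Condition (A) does not make $F$ locally Lipschitz. For example, an implicit Euler step for a discretized logarithmic Schrödinger equation leads to $F(u)=u+i\tau(Au+u\ln|u|^2)-f$, with $A$ Hermitian and the nonlinearity acting componentwise. For $0<\tau<1$ this map satisfies (A) with $\mu=1-\tau$ and $L=1+\tau$; see [6].

When $F$ is affine, (A) is all that the HSS iteration of Bai, Golub and Ng [2] requires. With the shift $\sqrt{\mu L}$, its convergence factor is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, however large the skew-Hermitian part is. Bai and Guo [3] carried the iteration over to nonlinear systems by using it inside Newton's method. Their theory is local, and their convergence radius depends on the size of the skew-Hermitian part and on Lipschitz constants of both parts. They also outlined a damped variant for global convergence, and proposed discretized Newton-HSS and Steffensen-HSS methods for future study. Guo and Duff [9] obtained semilocal results and the convergence of a backtracking variant; see also the correction in [1].

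Global rates are known from the theory of monotone operators, but they involve further constants. Extragradient-type methods depend on a Lipschitz constant of $F$, or of the part of $F$ that is treated explicitly [16, 18]. Even the sharp first-order bounds for saddle-point problems grow at least linearly with the off-diagonal coupling [14]. Newton-type methods depend on a Lipschitz constant $M$ of $F'$ [11]. Their optimal cost for reaching the residual $\varepsilon$ from distance $R$ has recently been shown to be of order $(MR^2/\varepsilon)^{2/5}$ [19, 20]. Chen and Wei [7] obtain the HSS order $\sqrt\kappa$ when $F$ is given as a gradient plus a known skew-symmetric linear map. Under (A) alone, these Lipschitz constants may be infinite, and no such decomposition need exist.

In this paper we show that (A) by itself suffices for fast global convergence. The key fact is that a suitably sampled difference Jacobian gives a linear model of $F$ on a whole ball, with an error constant $O(L\ln(n\kappa))$ and a small additive error (Lemma 3.4). From it we derive the following results.

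- The damped Newton-HSS method with this matrix and a residual check converges linearly from every initial guess, for every shift above a threshold depending only on $\mu$, $L$ and $n$ (Theorem 3.1).
- An extragradient variant reduces the residual by a factor $\varepsilon$ with an expected number $O(\kappa\ln(n\kappa)\ln(n\kappa/\varepsilon))$ of shifted skew-Hermitian solves (Theorem 3.2).
- For dense systems with large $n$ and $2\le\kappa\le n^{1/20}$, every method needs $\Omega(\kappa\ln^2n)$ sequential rounds of at most $\exp(n^{1/3})$ evaluations each to gain the factor $n^{-1/2}$ (Theorem 4.1). Thus the order $\sqrt\kappa$ of the linear theory is lost, and the dependence on the dimension cannot be removed.

To our knowledge, these are the first convergence rates for Newton-HSS methods that involve neither the skew-Hermitian part nor any smoothness constant. Section 5 shows that randomization is unnecessary for sparse systems, and that the difference matrix cannot be replaced by the exact Jacobian.

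## 2. The Discretized Newton-HSS Methods

For a linear system $(H+S)s=b$ with $H=H^T$ and $S=-S^T$, the HSS iteration [2] with shift $\alpha>0$ reads

$$\begin{cases}(\alpha I+H)s^{(\ell+\frac12)}=(\alpha I-S)s^{(\ell)}+b,\\ (\alpha I+S)s^{(\ell+1)}=(\alpha I-H)s^{(\ell+\frac12)}+b.\end{cases} \tag{2.1}$$

Starting from $s^{(0)}=0$, one step gives $s^{(1)}=2\alpha(\alpha I+S)^{-1}(\alpha I+H)^{-1}b$. We shall often use the identity

$$\|(\alpha I+S)v\|^2=\alpha^2\|v\|^2+\|Sv\|^2. \tag{2.2}$$

It implies $\|(\alpha I+S)^{-1}\|\le1/\alpha$ and $\|(\alpha I+S)^{-1}S\|\le1$.

Let $\mathcal P$ be a known sparsity pattern, so that $F_i$ depends only on those $x_j$ with $(i,j)\in\mathcal P$. Following Curtis, Powell and Reid [8], divide the column indices into groups $C_1,\dots,C_\chi$ so that no row of $\mathcal P$ meets a group twice. A dense system has $\chi=n$, and the five-point stencil admits $\chi=5$. Let $d_c$ be the indicator vector of $C_c$, and put $P_c=\operatorname{diag}(d_c)$. We fix the constants

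$$\nu=n\kappa,\qquad J=12+\lceil3\log_2\nu\rceil,\qquad K=(24J+73)L,\qquad r=\lceil\ln(2n)/25\rceil. \tag{2.3}$$

Thus $K=O(L\ln(n\kappa))$, and $r=1$ for $n\le10^{10}$.

**The Randomized Difference Matrix $D(x,\rho)$.** Given $x\in\mathbb R^n$ and a radius $\rho>0$, put $t=\rho/((n+1)\sqrt n)$.

(a) For $1\le a\le r$ and $1\le c\le\chi$, draw independent points $y_{ac}$ uniformly from the cube $x+[0,nt]^n$.

(b) For $(i,j)\in\mathcal P$ with $j\in C_c$, set

$$D_{ij}=\frac1r\sum_{a=1}^r\frac{F_i(y_{ac}+td_c)-F_i(y_{ac})}{t}, \tag{2.4}$$

and set all other entries to zero.

This takes $2r\chi$ evaluations of $F$, which can be made simultaneously. Fresh random points are used for every matrix.

The first method is the damped scheme of [3, Section 5.2] with one inner step and damping factor $\frac12$. As in Steffensen's method, the difference step is proportional to the residual.

**The Damped Discretized Newton-HSS Method.** Given $x^{(0)}$ and $\alpha>0$, do the following for $k=0,1,2,\dots$ as long as $F(x^{(k)})\ne0$.

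(a) Form $D=D(x^{(k)},2\|F(x^{(k)})\|/\alpha)$, $H=\mathcal H(D)$ and $S=\mathcal S(D)$.

(b) Compute $s$ by one step of (2.1) from zero, with $b=-F(x^{(k)})$. If $\alpha I+H$ is singular, put $s=0$.

(c) Set $x^{(k+1)}=x^{(k)}+\frac12s$ if this reduces $\|F\|$, and $x^{(k+1)}=x^{(k)}$ otherwise.

The second method keeps the skew-Hermitian half-step of (2.1) and replaces the Hermitian half-step by an explicit correction. Corrections of this type are due to Tseng [18] and to Solodov and Svaiter [16].

**The Extragradient Newton-HSS Method.** Put $\alpha=2K$, $\gamma=\alpha/\mu$ and $N=\lceil(\gamma+2)\ln(5\gamma\nu)\rceil$. Given $x^{(0)}$, perform the following cycle for $k=0,1,2,\dots$ as long as $F(x^{(k)})\neq0$.

(a) Form $S=\mathcal S\big(D(x^{(k)},4\|F(x^{(k)})\|/\mu)\big)$, and set $z^{(0)}=x^{(k)}$.

(b) For $\ell=0,1,\dots,N$, compute

$$\begin{cases}(\alpha I+S)s^{(\ell)}=-F(z^{(\ell)}),\qquad y^{(\ell)}=z^{(\ell)}+s^{(\ell)},\\[2pt] z^{(\ell+1)}=y^{(\ell)}-\dfrac{F(y^{(\ell)})+\alpha s^{(\ell)}}{\alpha+2\mu}.\end{cases}$$

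(c) Set $x^{(k+1)}=y^{(N)}$ if this reduces $\|F\|$, and $x^{(k+1)}=x^{(k)}$ otherwise.

All solves in a cycle have the same matrix, so one factorization per cycle is enough.

## 3. The Global Convergence Theory

We first show that a bound on the Hermitian part controls the second differences of the whole map. Estimates of this kind go back to Reimann's work on quasiconformal flows [15]. We need one whose constant is independent of the dimension.

**Lemma 3.1.** *If $F$ satisfies* (A), *then for all $x,h\in\mathbb R^n$,*

$$\|F(x+h)-2F(x)+F(x-h)\|\le4L\|h\|.$$

*Proof.* Put $q(y,z)=\langle F(y)-F(z),y-z\rangle$, so that $0\le q(y,z)\le L\|y-z\|^2$. Expanding the inner products gives, for every $v$,

$$\begin{aligned}\langle F(x+h)-2F(x)+F(x-h),v\rangle={}&q(x+h,x)+q(x-h,x)+2q(x+v,x)\\&-q(x+h,x+v)-q(x-h,x+v).\end{aligned}$$

For $\|v\|=\|h\|$, the right-hand side is at most $4L\|h\|^2$. Now maximize over such $v$. □

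For a radius $\rho>0$, let $\mathbb B(x,\rho)$ be the closed ball about $x$, and put

$$K_0=(4J+12)L,\qquad\beta=\frac{\mu\rho}{1024\,\nu^2}. \tag{3.1}$$

Note that $K=6K_0+L$.

**Lemma 3.2.** *Let $F$ satisfy* (A), *and let $x\in\mathbb R^n$ and $\rho>0$. There are a smooth map $\Phi$ with sparsity pattern $\mathcal P$ and a skew-symmetric matrix $\bar S$ such that*

$$\|\Phi(y)-F(y)\|\le\beta/2\quad\text{and}\quad\|\Phi'(y)-\bar S\|\le K_0\qquad\text{for all }y\in\mathbb B(x,\rho).$$

*Proof.* Iterating the bound $\|F(2y)-2F(y)+F(0)\|\le4L\|y\|$ shows that $F(y)=O(\|y\|\ln\|y\|)$ at infinity. Hence we may define

$$\Phi(y)=\mathbb E\,F(y+\sigma\xi),\qquad \sigma=\sqrt n\,2^{-J}\rho,$$

where $\xi$ is a standard Gaussian vector. The map $\Phi$ is smooth, satisfies (A), and has the pattern $\mathcal P$.

Write $Z=F(y+\sigma\xi)-2F(y)+F(y-\sigma\xi)$. By the symmetry of $\xi$, for every unit vector $v$,

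$$\Phi(y)-F(y)=\tfrac12\mathbb E\,Z,\qquad \Phi''(y)[v,v]=\frac1{2\sigma^2}\,\mathbb E\big[Z\,(\langle\xi,v\rangle^2-1)\big].$$

Lemma 3.1 gives $\|Z\|\le4L\sigma\|\xi\|$. Since $2^J\ge4096\nu^3$ and $nL=\nu\mu$, it follows that

$$\|\Phi(y)-F(y)\|\le2L\sigma\sqrt n=2nL2^{-J}\rho\le\beta/2 .$$

By the Cauchy-Schwarz inequality, it also follows that

$$\|\Phi''(y)[v,v]\|\le\frac{2L\sqrt{2n}}{\sigma}\le\frac{3L}{\tau_0},\qquad\text{where }\tau_0=2^{-J}\rho .$$

Fix $v$, and put $\Delta_\tau(y)=(\Phi(y+\tau v)-\Phi(y))/\tau$. Taylor's formula gives $\|\Phi'(y)v-\Delta_{\tau_0}(y)\|\le\frac32L$. Lemma 3.1, applied to $\Phi$, gives $\|\Delta_{2\tau}(y)-\Delta_\tau(y)\|\le2L$. After $J$ doublings we obtain, for every $y$,

$$\|\Phi'(y)v-\Delta_\rho(y)\|\le(2J+\tfrac32)L. \tag{3.2}$$

Now let $\|y-x\|\le\rho$ and $w=(x+y+\rho v)/2$. Then

$$\rho\big(\Delta_\rho(y)-\Delta_\rho(x)\big)=\big[\Phi(y+\rho v)-2\Phi(w)+\Phi(x)\big]-\big[\Phi(y)-2\Phi(w)+\Phi(x+\rho v)\big].$$

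Each bracket is a second difference with a step of length at most $\rho$. Therefore $\|\Delta_\rho(y)-\Delta_\rho(x)\|\le8L$. Together with (3.2), this gives $\|\Phi'(y)-\Phi'(x)\|\le(4J+11)L$. Since $\|\mathcal H(\Phi'(x))\|\le L$, we may take $\bar S=\mathcal S(\Phi'(x))$. □

The matrix $\bar S$ is defined by an $n$-dimensional integral, so it is not directly available. To recover it from samples we use the matrix Chernoff inequality, in the following form, which is a consequence of [17, Theorem 1.1].

**Lemma 3.3.** [17] *Let $X_i$ be finitely many independent random positive semidefinite $n\times n$ matrices with $\|X_i\|\le B$ and $\|\sum_i\mathbb EX_i\|\le m_0$. Then, for $u\ge m_0$,*

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le n\,(em_0/u)^{u/B}.$$

**Lemma 3.4.** *Let $F$ satisfy* (A), *and let $D=D(x,\rho)$, $H=\mathcal H(D)$ and $S=\mathcal S(D)$. With probability at least $\frac12$, we have $\|H\|\le K$ and*

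$$\|F(y)-F(z)-S(y-z)\|\le K\|y-z\|+\beta\qquad\text{for all }y,z\in\mathbb B(x,\rho). \tag{3.3}$$

*Proof.* Take $\Phi$ and $\bar S$ from Lemma 3.2. All evaluation points lie in the cube $\Omega=x+[0,(n+1)t]^n$, which is contained in $\mathbb B(x,\rho)$.

Let $\widetilde D$ be given by (2.4) with $\Phi$ in place of $F$. Each row of $\mathcal P$ meets $C_c$ at most once, so $(D-\widetilde D)P_c$ has Frobenius norm at most $\beta/t$. Hence

$$\|D-\widetilde D\|\le\frac{\sqrt n\,\beta}{t}=\frac{\mu\,n(n+1)}{1024\,\nu^2}\le L. \tag{3.4}$$

Put $W(y)=\Phi'(y)-\bar S$ and

$$E_{ac}=\int_0^1W(y_{ac}+\theta td_c)\,d\theta,\qquad Y=\frac1r\sum_{a,c}E_{ac}P_cE_{ac}^T .$$

Then $\|E_{ac}\|\le K_0$. Because $\Phi$ has the pattern $\mathcal P$, because each row of $\mathcal P$ meets $C_c$ at most once, and because $\sum_cP_c=I$, we have

$$\widetilde D-\bar S=\frac1r\sum_{a,c}E_{ac}P_c .$$

For unit vectors $u$ and $v$, the Cauchy-Schwarz inequality gives

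$$u^T(\widetilde D-\bar S)v=\frac1r\sum_{a,c}\langle P_cE_{ac}^Tu,P_cv\rangle\le(u^TYu)^{1/2}.$$

Thus

$$\|\widetilde D-\bar S\|^2\le\|Y\|. \tag{3.5}$$

For each $\theta\in[0,1]$, the point $y_{ac}+\theta td_c$ is uniform on a cube of side $nt$ inside $\Omega$. Its density is therefore at most $(1+1/n)^n\le e$ times the uniform density on $\Omega$. Let $\eta$ be uniform on $\Omega$. By Jensen's inequality, for every unit vector $u$,

$$u^T(\mathbb EY)u\le e\sum_c\mathbb E\|P_cW(\eta)^Tu\|^2=e\,\mathbb E\|W(\eta)^Tu\|^2\le eK_0^2 .$$

The summands of $Y$ are independent and positive semidefinite, and have norm at most $K_0^2/r$. Lemma 3.3 yields

$$\mathbb P(\|Y\|\ge25K_0^2)\le n(e^2/25)^{25r}\le ne^{-25r}\le\tfrac12 .$$

Outside this event, (3.4) and (3.5) give $\|D-\bar S\|\le5K_0+L$. The same bound then holds for $H=\mathcal H(D-\bar S)$ and for $S-\bar S=\mathcal S(D-\bar S)$. Finally, Lemma 3.2 gives

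$$\|F(y)-F(z)-\bar S(y-z)\|\le K_0\|y-z\|+\beta$$

on the ball, and (3.3) follows. □

We can now prove the global convergence of the damped method.

**Theorem 3.1.** *Let $F$ satisfy* (A), *and let $\alpha\ge11K^2/\mu$. For every $x^{(0)}\in\mathbb R^n$, the iterates of the damped discretized Newton-HSS method converge to $x_\star$ almost surely, and*

$$\mathbb E\,\|F(x^{(k)})\|^2\le\Big(1-\frac{\mu}{3\alpha}\Big)^k\|F(x^{(0)})\|^2 .$$

*Proof.* Consider one step. Write $x=x^{(k)}$ and $f=F(x)$, and suppose that the conclusion of Lemma 3.4 holds with $\rho=2\|f\|/\alpha$. Since $\|H\|\le K\le\alpha/11$, the matrix $\alpha I+H$ is nonsingular. Put

$$p=\tfrac12s,\qquad y=(\alpha I+S)p,\qquad v=Hy/\alpha,\qquad G=F(x+p)-f-Sp .$$

The formula for one HSS step says that $f=-y-v$. Consequently,

$$F(x+p)=-\alpha p-v+G,\qquad \tfrac{11}{12}\|f\|\le\|y\|\le\tfrac{11}{10}\|f\| .$$

By (2.2), we have $\|p\|\le\|y\|/\alpha\le\rho$. Moreover, $\beta\le K\|y\|/\alpha$ by (3.1). Hence (3.3) and (A) give

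$$\|v\|\le\frac K\alpha\|y\|,\qquad\|G\|\le\frac{2K}{\alpha}\|y\|,\qquad\langle G,p\rangle\ge\mu\|p\|^2 .$$

Expanding the squares, and using (2.2) together with $\alpha\ge4\mu$, we obtain

$$\begin{aligned}\|f\|^2-\|F(x+p)\|^2&=\|Sp\|^2+2\langle Sp,v\rangle+2\alpha\langle G,p\rangle-\|G\|^2+2\langle G,v\rangle\\&\ge\tfrac12\|Sp\|^2+2\alpha\mu\|p\|^2-3\|v\|^2-2\|G\|^2\\&\ge\Big(\frac{2\mu}\alpha-\frac{11K^2}{\alpha^2}\Big)\|y\|^2\ \ge\ \frac\mu\alpha\|y\|^2\ \ge\ \frac{2\mu}{3\alpha}\|f\|^2 .\end{aligned}$$

Conditionally on the earlier steps, this decrease occurs with probability at least $\frac12$. By step (c), the residual never increases. This proves the bound on the expectation. Since the residuals are monotone, they tend to zero almost surely. □

At the threshold shift, Theorem 3.1 requires $O(\kappa^2\ln^2(n\kappa))$ steps per digit. The extragradient correction improves this to the square root.

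**Theorem 3.2.** *Let $F$ satisfy* (A), *and let $x^{(0)}\in\mathbb R^n$ and $0<\varepsilon<1$. In every cycle of the extragradient Newton-HSS method,*

$$\|F(x^{(k+1)})\|\le\frac{\|F(x^{(k)})\|}{n\kappa} \tag{3.6}$$

*holds with conditional probability at least $\frac12$. Consequently, the method reaches $\|F(x^{(k)})\|\le\varepsilon\|F(x^{(0)})\|$ almost surely, and the expected cost is at most*

(i) *$2\lceil\ln(1/\varepsilon)/\ln(n\kappa)\rceil$ difference matrices and factorizations;*

(ii) *$C\kappa\ln(n\kappa)\ln(n\kappa/\varepsilon)$ solves with a matrix $\alpha I+S$;*

(iii) *$C\big(\chi+\kappa\ln(n\kappa)\big)\ln(n\kappa/\varepsilon)$ evaluations of $F$.*

*Here $C$ is an absolute constant.*

*Proof.* Consider one cycle. Put $x=x^{(k)}$ and $R=\|F(x)\|/\mu$, so that $\|x-x_\star\|\le R$. Suppose that (3.3) holds with $\rho=4R$. Then $\beta=\mu R/(256\nu^2)$.

Let $z=z^{(\ell)}$ satisfy $\|z-x_\star\|\le R$. Write $s=s^{(\ell)}$, $y=z+s$, $z^+=z^{(\ell+1)}$ and $w=F(y)+\alpha s$. Both $z$ and $x_\star$ lie in $\mathbb B(x,2R)$. By (3.3),

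$$F(z)=S(z-x_\star)+E,\qquad\|E\|\le K\|z-x_\star\|+\beta .$$

Hence (2.2) and $\alpha=2K$ give

$$\|s\|\le\tfrac32\|z-x_\star\|+\beta/\alpha\le2R. \tag{3.7}$$

Thus $y\in\mathbb B(x,4R)$. Since $w=F(y)-F(z)-Ss$, another application of (3.3) gives

$$\|w\|\le\tfrac\alpha2\|s\|+\beta,\qquad\text{and so}\qquad\|w\|^2\le\tfrac{\alpha^2}2\|s\|^2+2\beta^2. \tag{3.8}$$

By (A), we have $\langle w-\alpha s,y-x_\star\rangle\ge\mu\|y-x_\star\|^2$. Therefore

$$\begin{aligned}\alpha\|z-x_\star\|^2&=\alpha\|y-x_\star\|^2-2\alpha\langle s,y-x_\star\rangle+\alpha\|s\|^2\\&\ge(\alpha+2\mu)\|y-x_\star\|^2-2\langle w,y-x_\star\rangle+\alpha\|s\|^2\\&=(\alpha+2\mu)\|z^+-x_\star\|^2-\frac{\|w\|^2}{\alpha+2\mu}+\alpha\|s\|^2 .\end{aligned}$$

Put $q=\alpha/(\alpha+2\mu)$. Inserting (3.8), we find

$$\|z^+-x_\star\|^2\le q\|z-x_\star\|^2+\frac{2\beta^2}{(\alpha+2\mu)^2}\le q\|z-x_\star\|^2+(1-q)\frac{\beta^2}{\alpha\mu}.$$

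Since $\beta^2/(\alpha\mu)\le R^2$, it follows that $\|z^+-x_\star\|\le R$. By induction, these estimates hold for all $\ell$, and

$$\|z^{(N)}-x_\star\|\le q^{N/2}R+\frac{\beta}{\sqrt{\alpha\mu}} .$$

Using (3.7) and (3.8) once more, we get

$$\|F(y^{(N)})\|\le\tfrac32\alpha\|s^{(N)}\|+\beta\le\tfrac94\alpha\|z^{(N)}-x_\star\|+\tfrac52\beta\le\tfrac94\gamma q^{N/2}\mu R+5\beta\sqrt\gamma. \tag{3.9}$$

The choice of $N$ gives $q^{N/2}\le e^{-N/(\gamma+2)}\le1/(5\gamma\nu)$. Furthermore, $\nu\ge2$ and $\kappa\le\nu/2$, so

$$\gamma=(48J+146)\kappa\le(144\log_2\nu+770)\frac\nu2\le400\nu^2. \tag{3.10}$$

The right-hand side of (3.9) is thus at most $\big(\frac9{20}+\frac{100}{256}\big)\mu R/\nu<\|F(x)\|/\nu$. This proves (3.6).

The residual never increases, and $\lceil\ln(1/\varepsilon)/\ln\nu\rceil$ successful cycles suffice. This gives (i). A cycle takes $N+1=O(\kappa\ln^2\nu)$ solves and $O(N+\chi\ln\nu)$ evaluations. Since $\ln\nu\,\lceil\ln(1/\varepsilon)/\ln\nu\rceil\le\ln(\nu/\varepsilon)$, statements (ii) and (iii) follow. □

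## 4. The Lower Complexity Bound

Theorem 3.2 is weaker than the linear HSS bound in two respects: it has $\kappa$ in place of $\sqrt\kappa$, and it depends on $n$. We now show that both losses are unavoidable under (A).

A *method with $k$ rounds* chooses, in each round, at most $\exp(n^{1/3})$ arbitrary points of $\mathbb R^n$, and receives $F$ and $F'$ at these points. After the last round it returns a point $\hat x$. Its choices may be any measurable functions of a random seed and of the answers from earlier rounds. Linear algebra is free of charge, and no sparsity is assumed.

**Theorem 4.1.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $2\le\kappa\le n^{1/20}$. For every method with at most $\kappa(\ln n)^2/2000$ rounds, there is a continuously differentiable $F$ satisfying* (A) *with $\mu=1$ and $L=\kappa$ for which*

$$\mathbb P\big(\|F(\hat x)\|\le n^{-1/2}\|F(0)\|\big)\le\tfrac14 .$$

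The proof hides a chain of equations in random orthonormal directions. This technique goes back to Nemirovski [12]; see [5] for the treatment of unbounded queries and [19] for monotone chains. Here the links are logarithmic rotations, of the kind that occur in [6, 10]. They vanish near the origin and reach the strength $L\ln n$, although their Hermitian parts are only of size $L$.

*Proof.* All estimates below hold for sufficiently large $n$, uniformly in $\kappa$.

*Step 1: the parameters.* Put

$$\Lambda=\ln n,\qquad m=\lfloor\kappa\Lambda/150\rfloor,\qquad T=\lfloor m\Lambda/10\rfloor,\qquad\delta=n^{-1/4}.$$

Then $\kappa\Lambda^2/2000\le T-1$ and $T\le n/2$. We may assume that the method uses exactly $T-1$ rounds.

Let $a\in\mathbb R^T$ be the unit vector with entries $a_j=a_1e^{-(j-1)/(2m)}>0$, and put $b=a_T/\kappa$. From $1-e^{-1/m}\ge1/(2m)$ we obtain

$$a_1\ge(2m)^{-1/2},\qquad\sum_{i\ge j}a_i^2\le2m\,a_j^2,\qquad b\ge\frac{(2m)^{-1/2}n^{-1/20}}{\kappa}\ge\frac{n^{-1/8}}{\sqrt{2\Lambda}}. \tag{4.1}$$

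Define scalar functions by

$$g(t)=\int_0^t\min\{1,(|s|/b-1)_+\}\,ds,$$

$$\omega(t)=\min\{1,(t/\delta-1)_+,(2-2t/b)_+\},\qquad\psi(t)=\int_0^t\frac{\omega(s)}s\,ds .$$

Then $g=0$ on $[-b,b]$, and $g(t)=t-\frac32b$ for $t\ge2b$. Also $|g(t)-tg'(t)|\le\frac32b$ for all $t$. The function $\psi$ vanishes on $[0,\delta]$ and equals a constant $\Psi$ on $[b,\infty)$. Since $\omega=1$ on $[2\delta,b/2]$, (4.1) gives

$$\Psi\ge\ln\frac b{4\delta}\ge\frac\Lambda{10}.$$

Finally, put $d_i=\frac98a_i+\frac3{10}a_T\le\frac32a_i$ and

$$\Gamma_j=\sum_{i>j}a_id_i\quad(0\le j\le T),\qquad\theta_j=\frac{5\,\Gamma_j}{\kappa\Psi a_ja_{j+1}}\quad(1\le j<T),\qquad f=\frac{\Gamma_0}{a_1}.$$

By (4.1), we have $0\le\theta_j\le15m/(\kappa\Psi)\le1$ and $0<f\le\frac32\sqrt{2m}\le n^{1/4}$.

*Step 2: the map.* For $z\in\mathbb R^T$ and $1\le j<T$, let $t_j=(z_j^2+z_{j+1}^2)^{1/2}$, and define

$$V_j(z)=\psi(t_j)(z_{j+1}e_j-z_je_{j+1}),\qquad G(z)=\frac\kappa5\Big(\sum_{j=1}^{T-1}\theta_jV_j(z)-\sum_{j=1}^Tg(z_j)e_j\Big).$$

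Choose a continuously differentiable $\phi$ on $[0,\infty)$ with $\phi=1$ on $[0,1]$, $0\le\phi'\le1$ and $\phi(t)\ge t/2$. Put $\varrho(x)=\phi(\|x\|/10)$, so that $\|\nabla\varrho\|\le\frac1{10}$ and $\|x\|/\varrho(x)\le20$. For an $n\times T$ matrix $U$ with orthonormal columns $u_1,\dots,u_T$, set

$$F(x)=\Big(\frac98+\frac\kappa5\Big)x+\varrho(x)\,UG\Big(\frac{U^Tx}{\varrho(x)}\Big)-fu_1. \tag{4.2}$$

This map is continuously differentiable. With $z=U^Tx/\varrho(x)$, its Jacobian is

$$F'(x)=\Big(\frac98+\frac\kappa5\Big)I+UG'(z)U^T+U\big(G(z)-G'(z)z\big)\nabla\varrho(x)^T. \tag{4.3}$$

The matrix $V_j'(z)$ is the sum of a skew-symmetric matrix and a matrix $\omega(t_j)pq^T$, where $p,q$ is an orthonormal basis of $\operatorname{span}\{e_j,e_{j+1}\}$. Hence

$$|v^TV_j'(z)v|\le\tfrac12\,\omega(t_j)(v_j^2+v_{j+1}^2).$$

If $\omega(t_j)\ne0$, then $t_j<b$, and so $g'(z_j)=g'(z_{j+1})=0$. Each coordinate belongs to at most two links, and $0\le g'\le1$. Therefore $|v^TG'(z)v|\le\frac\kappa5\|v\|^2$.

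Next, $V_j(z)-V_j'(z)z=-\omega(t_j)(z_{j+1}e_j-z_je_{j+1})$ has entries of modulus at most $b$. Every entry of $G(z)-G'(z)z$ thus has modulus at most $\frac\kappa5\cdot\frac72b=0.7a_T$. Since $Ta_T^2\le1$, the last term of (4.3) has norm at most $0.07$.

The eigenvalues of $\mathcal H(F'(x))$ consequently lie in

$$\Big[\frac98-0.07,\ \frac98+\frac{2\kappa}5+0.07\Big]\subset[1,\kappa],$$

where we used $\kappa\ge2$. Hence $F$ satisfies (A).

*Step 3: the solution.* At $x=Ua$ we have $\varrho(x)=1$, $z=a$, and $a_i\ge2b$ for all $i$. The vector $F(Ua)$ lies in the range of $U$, and for $1\le i\le T$,

$$a_i\,u_i^T\big(F(Ua)+fu_1\big)=\begin{cases}a_1d_1+\Gamma_1=a_1f,&i=1,\\a_id_i+\Gamma_i-\Gamma_{i-1}=0,&i\ge2.\end{cases}$$

Therefore $x_\star=Ua$. Also $\|F(0)\|=f$.

*Step 4: each round reveals only one direction.* Choose $U$ uniformly at random, independently of the seed. Let $F^{[i]}$ be obtained from (4.2) by deleting from $G$ all terms $V_j$ and $g(z_j)e_j$ with $j\ge i$. It depends only on $u_1,\dots,u_i$. Call a point $x$ *$i$-blind* if

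$$|u_j^Tx|<\tfrac12\delta\varrho(x)\qquad\text{for all }j\ge i .$$

Near such a point the deleted terms vanish, so $F=F^{[i]}$ there.

Consider the auxiliary run in which round $i$ is answered with $F^{[i]}$, and regard the output as the single point of round $T$. In this run, the points of round $i$ depend only on the seed and on $u_1,\dots,u_{i-1}$. Conditionally on these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension $d\ge n/2$. The spherical cap estimate [4, Lemma 2.2] gives

$$\mathbb P(|u_j^Ty|\ge s)\le2e^{-ds^2/2}\qquad\text{for fixed }y\text{ with }\|y\|\le1 .$$

Take $y=x/(20\varrho(x))$ and $s=\delta/40$. By a union bound, the probability that some point of some round $i$ fails to be $i$-blind is at most

$$2T^2\exp\big(n^{1/3}-\sqrt n/6400\big)\le\tfrac14 .$$

Outside this event, induction over the rounds shows that the true run equals the auxiliary run, and its output $\hat x$ is $T$-blind. If $\|\hat x\|>10$, then $\|\hat x-x_\star\|>9$. Otherwise $\varrho(\hat x)=1$, and

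$$\|\hat x-x_\star\|\ge|u_T^T\hat x-a_T|>a_T-\delta/2>\delta .$$

In both cases,

$$\|F(\hat x)\|\ge\|\hat x-x_\star\|>n^{-1/4}\ge n^{-1/2}\|F(0)\| .$$

The probability of success, averaged over $U$, is thus at most $\frac14$. It is therefore at most $\frac14$ for some fixed $U$. □

A cycle of the extragradient Newton-HSS method needs one round for its difference matrix and $O(N)$ further rounds. Theorem 3.2, Markov's inequality and Theorem 4.1 therefore give the following result.

**Corollary 4.1.** *Fix $A\ge\frac12$. Let $n$ be sufficiently large, $2\le\kappa\le n^{1/20}$ and $n^{-A}\le\varepsilon\le n^{-1/2}$. The least number of rounds in which a method can reduce the residual by the factor $\varepsilon$, with probability at least $\frac12$ for every $F$ satisfying* (A), *is $\Theta(\kappa\ln^2n)$. The implied constants depend only on $A$. The extragradient Newton-HSS method attains this order without using derivatives.*

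## 5. Remarks

We discuss the roles of randomization and of finite differences.

### 5.1. Deterministic Methods for Sparse Systems

Randomness enters Section 3 only through the estimate of $\|Y\|$ in Lemma 3.4. For sparse systems a crude estimate is enough.

**Corollary 5.1.** *Let $F$ satisfy* (A). *Use the ordinary difference matrix, that is,* (2.4) *with $r=1$ and all $y_{ac}=x$, and replace $K$ by $K\max\{1,\sqrt\chi/5\}$ throughout. Then* (3.6) *holds in every cycle of the extragradient method. For $\alpha\ge11K^2/\mu$, every step of the damped method satisfies*

$$\|F(x^{(k+1)})\|^2\le\Big(1-\frac{2\mu}{3\alpha}\Big)\|F(x^{(k)})\|^2 .$$

*Proof.* For any base points in the cube we have $\|Y\|\le\chi K_0^2$. Hence the conclusion of Lemma 3.4 holds with certainty, with the constant $(\sqrt\chi+1)K_0+L$. This is at most the new $K$. The bound $\gamma\le400\nu^2$ in (3.10) remains valid, because $\kappa\max\{1,\sqrt\chi/5\}\le\nu/2$. The remaining arguments are unchanged. □

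In particular, $K$ is unchanged when $\chi\le25$, which covers the five-point and nine-point stencils.

### 5.2. The Newton-HSS Method with Exact Jacobians

No analogue of Theorem 3.1 holds for the method of [3] with exact Jacobians, even in two dimensions.

**Proposition 5.1.** *Let $\alpha>0$, inner step numbers $l_k\ge1$, damping factors $t_k\in(0,1]$ and an integer $k_0\ge1$ be given. There is an infinitely differentiable $F:\mathbb R^2\to\mathbb R^2$ satisfying* (A) *with $\mu=\frac12$ and $L=\frac32$ such that the damped Newton-HSS iterates of* [3], *started at $x^{(0)}=0$, satisfy $\|F(x^{(k)})\|\ge\frac12\|F(x^{(0)})\|$ for all $k\le k_0$.*

*Proof.* Let $\Theta$ be the rotation through a right angle, let $b$ be a unit vector, and put $\sigma=6k_0$. Generate $x^{(0)},\dots,x^{(k_0)}$ by running the method with the function values $x^{(k)}-b$ and the Jacobian $I+\sigma\Theta$. By [3, (2.10)], the steps are

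$$-t_k\big(I-T(\alpha)^{l_k}\big)(I+\sigma\Theta)^{-1}(x^{(k)}-b),$$

where the HSS iteration matrix $T(\alpha)$ is $(\alpha-1)/(\alpha+1)$ times an orthogonal matrix. Each step thus has length at most $2\|x^{(k)}-b\|/\sigma$. By induction, $\|x^{(k)}\|\le3k/\sigma\le\frac12$.

Let $\mathcal Z$ be the set of these points. Since $\int_0^1dt/t$ diverges, there is a smooth function $\eta$ on $[0,\infty)$ that equals $1$ near $0$, has arbitrarily small support, and satisfies $t|\eta'(t)|\le1/\sigma$. Choose it so that the summands in

$$F(x)=x-b+\sigma\sum_{z\in\mathcal Z}\eta(\|x-z\|)\,\Theta(x-z)$$

have disjoint supports. As in Step 2 of the proof of Theorem 4.1, we have $\|\mathcal H(F'(x))-I\|\le\frac12$. Moreover, $F(z)=z-b$ and $F'(z)=I+\sigma\Theta$ for $z\in\mathcal Z$. The points $x^{(k)}$ are therefore the true iterates for $F$, and $\|F(x^{(k)})\|\ge\frac12=\frac12\|F(0)\|$. □

## 6. Conclusions

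Bounds on the Hermitian part alone guarantee the global linear convergence of discretized Newton-HSS methods, with no condition on the skew-Hermitian part or on smoothness. The price of nonlinearity is that the order $\sqrt\kappa$ per digit becomes $\kappa\ln(n\kappa)$. In the range of Corollary 4.1, no method with at most $\exp(n^{1/3})$ evaluations per round can improve the number of rounds by more than a constant factor.

The results assume that (A) holds on the whole space with known $\mu$ and $L$, and that arithmetic and shifted solves are exact. The constants in (2.3) have not been optimized, and we have made no numerical tests.

Two questions remain open. The maps of Theorem 4.1 are dense, so the optimal dependence on $\kappa$ for a fixed stencil is unknown. It is also unknown whether, for smooth dense systems, polylogarithmically many exact Jacobians at random points can replace the difference matrix.
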